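\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\thmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\newcommand{\closed}{\unskip\hfill$\bullet$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\ZZ}{\mathcal{Z}}
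\newcommand{\norm}[1]{\|#1\|}
\allowdisplaybreaks

\title{Braess's paradox is confined to bounded demands\\ for generic polynomial costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work examines the hypothesis that Braess's paradox (BP) disappears when the demand is high enough. We consider non-atomic routing games on arbitrary networks, with any number of origin-destination pairs and with edge costs that are polynomials with non-negative coefficients. Each non-constant cost has a scale parameter. We prove that, unless these parameters lie on an algebraic hypersurface, the Wardrop equilibrium is weakly Pareto optimal for all demand vectors outside a bounded set: no flow at all makes every traveler strictly better off. For a single origin-destination pair, the equilibrium then minimizes the maximum travel cost exactly. If the demand grows along a fixed ray, then for generic parameters and large demands no closure, toll or slowdown lowers the total cost, tolls included. For affine costs there are no exceptional parameters, whereas for every exponent larger than one there are games in which the paradox persists forever. Even then, the total cost that can be saved along a ray by closing paths tends to zero. For BPR costs with a common exponent larger than one we determine exactly which closures keep helping, and which closure of edges is best. Examples show the limits of these statements.
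\end{abstract}

\section{Introduction}
When drivers choose their routes selfishly, traffic settles in a Wardrop equilibrium (WE)~\cite{Wardrop}, and closing a road can then shorten the journey of every driver. This is Braess's paradox (BP)~\cite{Braess}. In the classical example the paradox occurs for moderate demands only. Nagurney~\cite{Nagurney} considered the hypothesis that this is the rule, so that growing demand eventually removes the paradox. The question matters to a planner who expects traffic to grow, because it asks whether a road can be harmful permanently.

Verbree and Cherukuri~\cite{VC} proved the hypothesis for networks with affine costs and one origin-destination (OD) pair, and asked how their results extend to other costs and to several OD pairs. Models used in practice need both extensions. They have many OD pairs, and their costs are usually the quartic functions of the Bureau of Public Roads (BPR).

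We settle the hypothesis for polynomial costs with non-negative coefficients. It is false for some games and true for almost all. For almost all games a much stronger statement holds: at high demand there is no way at all, by closures or by any other means, to give every traveler a lower cost than the WE does.

\subsection*{Literature review}
For the four-node network with affine costs, the demands at which BP occurs were determined in~\cite{PP,ZA}. The work~\cite{Nagurney} shows, under additional assumptions, that a harmful new path is abandoned at high demand. The result closest to ours is~\cite[Proposition~5.17]{VC}: with affine costs and one OD pair, removing paths does not lower the equilibrium cost once the demand is large. Its proof compares the optimal values of the Beckmann potential~\cite{BMW} before and after the removal, and uses that their derivatives are the equilibrium costs and are eventually affine~\cite{CDS}. We reuse the comparison of potentials. The link between BP and paths that lose flow as the demand grows, which underlies our Section~\ref{sec:directions}, also appears in~\cite{VC}.

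A second line of work studies the price of anarchy in heavy traffic. It tends to one for polynomial costs~\cite{CCMS,WMCX}, though not for all costs~\cite{CCS}. This shows that the relative size of BP tends to zero, but not that the paradox stops. The absolute gap to the social optimum can even diverge: for two parallel edges with costs $x$ and $x^2$ it has order $D^{3/2}$ at demand $D$. Our main conclusion is an exact inequality at finite demands.

Hagstrom and Abrams~\cite{HA} proposed to view BP as a failure of Pareto optimality, and we use the version of this idea in which everybody must gain. It covers closures as well as tolls that are counted as costs; for nonlinear costs, tolls are the more powerful of the two~\cite{CDR}. Finding the best closure of edges is NP-hard~\cite{Roughgarden}, and so is finding a flow of smallest maximum cost~\cite{CSS}. There are also characterizations of the structures that exclude such improvements for all costs and demands; see~\cite{Milchtaich} for two-terminal networks and~\cite{CWY} for recent work on the strong form of BP. We instead allow every network and let the demand be large.

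Our tools come from semialgebraic geometry. Puiseux expansions were used in game theory in~\cite{BK}, and semialgebraic genericity arguments in~\cite{BZ}.

\subsection*{Statement of contributions}
We allow constant edge costs and costs $\beta_e+\theta_e\varphi_e(x)$, where $\varphi_e$ is a polynomial with non-negative coefficients. Rational exponents larger than one are allowed too, and the degree may differ from edge to edge. A statement is \emph{generic} if it holds for all $\theta$ outside the zero set of a nonzero polynomial, all other data being fixed. Our main result is Theorem~\ref{thm:main}, which has the following consequences (Corollary~\ref{cor:main}).
\begin{enumerate}
\item Generically, the demand vectors at which some flow makes every traveler strictly better off than the WE form a bounded set. Nothing is assumed about the relative sizes of the demands of different OD pairs.
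\item Along a fixed ray of demands, generically, there is a threshold beyond which no removal of paths and no increase of costs lowers the total cost at equilibrium. With one OD pair, the WE beyond the threshold minimizes the maximum cost over all flows.
\end{enumerate}
The second part of the paper concerns the exceptional parameters.
\begin{enumerate}[resume]
\item For affine costs there are none (Proposition~\ref{prop:affine}). For every exponent larger than one they exist (Example~\ref{ex:forever}).
\item For all parameters, the total cost that can be saved along a ray by removing paths tends to zero (Proposition~\ref{prop:vanish}). If all edges have BPR costs with one exponent $\gamma>1$, we characterize the removals that help at all large demands, give the sharp worst-case rate at which the saving decays, and identify the best closure of edges (Proposition~\ref{prop:BPR}).
\end{enumerate}
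We give no upper bound on the threshold. Example~\ref{ex:limits} shows that it can be doubly exponential in the size of the network, and that convexity of the costs alone is not enough for it to exist.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, use $\norm{\cdot}$ for the Euclidean norm, and read inequalities between vectors componentwise. The support of a vector is the set of its nonzero coordinates. ``Almost every'' refers to Lebesgue measure. The symbols $O(\cdot)$ and $o(\cdot)$, and the word ``bounded'' applied to a function of $s$, refer to $s\to\infty$ with all other arguments fixed.

\section{Model and problem statement}\label{sec:model}
Consider a directed graph with $K$ OD pairs. Pair $k$ has a non-empty set $\PP_k$ of simple paths, and $\PP$ is the disjoint union of these sets. Let $N\in\{0,1\}^{K\times\PP}$ record which path belongs to which pair. The feasible flows for a demand vector $d\in\real^K_{\ge0}$ are
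\[
\FF_d:=\{f\in\real_{\ge 0}^{\PP}\mid Nf=d\}.
\]
Some edges have a constant cost $\beta_e\ge0$. The others are called \emph{congestible} and are numbered $1,\dots,q$, with $q\ge1$. At load $x_e$, edge $e\in[q]$ costs $\beta_e+\theta_e\varphi_e(x_e)$, where $\beta_e\ge0$, $\theta_e>0$, and
\begin{equation}\label{eq:costs}
\varphi_e(u)=a_{e0}+\sum_{j=1}^{n_e}a_{ej}u^{\gamma_{ej}},\qquad n_e\ge1,\quad a_{e0}\ge0,\quad a_{ej}>0,\quad \gamma_{ej}\in\mathbb{Q},\quad\gamma_{ej}\ge1 .
\end{equation}
Thus $\varphi_e$ is convex, strictly increasing and continuously differentiable. We denote the largest exponent by $\bar\gamma$. BPR costs correspond to $\varphi_e(u)=u^\gamma$, with $\theta_e$ determined by the capacity of the road. If $\beta_e=0$, one can instead regard $\theta_e$ as the length of the road.

Let $B\in\{0,1\}^{q\times\PP}$ be the incidence matrix of congestible edges and paths, and let $b_p:=\sum_{e\in p}\beta_e$. A flow $f$ has loads $x$, congestion costs $c$ and path costs $C(f)$ given by
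\[
x=Bf,\qquad c_e=\theta_e\varphi_e(x_e),\qquad C(f)=B^\top c+b .
\]
We write $\Lambda_k(f):=\max\{C_p(f)\mid p\in\PP_k,\ f_p>0\}$ for the largest cost paid in pair $k$, with $\Lambda_k(f):=0$ if $d_k=0$.

\begin{definition}\thmtitle{Wardrop equilibrium}
A flow $f\in\FF_d$ is a WE if $C_p(f)=\min_{r\in\PP_k}C_r(f)$ for every $k$ and every $p\in\PP_k$ with $f_p>0$. This minimum is denoted $\lambda_k(d)$. \closed
\end{definition}

The vector $\lambda(d)$ does not depend on the choice of WE (Proposition~\ref{prop:beckmann}), and the total cost at equilibrium is $d^\top\lambda(d)$.

\begin{definition}\thmtitle{Braess's paradox}\label{def:BP}
The game is \emph{subject to BP} at $d\neq0$ if there is a flow $y\in\FF_d$ with $\Lambda_k(y)<\lambda_k(d)$ for all $k$ with $d_k>0$. Otherwise the WE is \emph{weakly Pareto optimal}. \closed
\end{definition}

To relate this to the classical paradox, call an \emph{intervention} any change of the game that removes some paths and raises the costs of the remaining ones by non-negative amounts, which may depend on the flow. Closing edges, reducing capacities and charging tolls that count as costs are all interventions. If $y\in\FF_d$ is a WE after an intervention, with equilibrium costs $\widetilde\lambda$, then
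\begin{equation}\label{eq:intervention}
\widetilde\lambda_k\ge\Lambda_k(y)\qquad\text{whenever }d_k>0 .
\end{equation}
So if the game is not subject to BP at $d$, no intervention helps everybody. Our problem is to decide whether this is the case for all large $d$. The next example shows that some assumption is needed.

\begin{example}\thmtitle{A paradox that never disappears}\label{ex:forever}
The Wheatstone network has one OD pair, two outer paths $(e_1,e_2)$ and $(e_3,e_4)$, and the path $(e_1,e_5,e_4)$ over the bridge $e_5$. Fix a rational $\gamma>1$. Let $e_1,e_4$ cost $u^\gamma$, let $e_2,e_3$ cost $1+u^\gamma$, and let the bridge be free. For a demand $D>1$ there are $u>w>0$ with $u+w=D$ and $u^\gamma=1+w^\gamma$. Sending $w$ over each outer path and $u-w$ over the bridge is a WE. By strict convexity its cost satisfies
\[
1+u^\gamma+w^\gamma>1+2(D/2)^\gamma ,
\]
and the right-hand side is the equilibrium cost without the bridge. Closing the bridge therefore helps at every $D>1$. \closed
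\end{example}

\section{Preliminaries}\label{sec:prelim}
We collect facts about the Beckmann potential and about semialgebraic functions. Let $\Phi_e(u):=\int_0^u\varphi_e$ and
\[
\Psi(f):=\sum_{e\in[q]}\theta_e\Phi_e\big((Bf)_e\big)+b^\top f,\qquad V(d):=\min_{f\in\FF_d}\Psi(f).
\]

\begin{proposition}\thmtitle{WE as minimizers of a potential~\cite{BMW,CDS}}\label{prop:beckmann}
The WE at demand $d$ are the minimizers of $\Psi$ on $\FF_d$. They all have the same loads $x$ and the same vector $\lambda(d)$. The map $\lambda$ is continuous, and along every segment in $\real^K_{\ge0}$ we have $\frac{d}{d\tau}V(d+\tau v)=v^\top\lambda(d+\tau v)$.
\end{proposition}
\begin{proof}
The function $\Psi$ is convex with gradient $C$, and each $\Phi_e$ is strictly convex. This gives the first two claims. A limit of WE is a WE, so $\lambda$ is continuous by compactness. If $f,f'$ are WE at $d,d'$, then $V(d')-V(d)\ge C(f)^\top(f'-f)\ge\lambda(d)^\top(d'-d)$. Exchanging $d$ and $d'$ and using continuity gives the last claim.
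\end{proof}

For $\SSS\subseteq\PP$ we write $V_\SSS$ and $\lambda^\SSS$ for the same objects in the game that keeps only the paths in $\SSS$. Pairs without a path in $\SSS$ must then have zero demand and are dropped. Clearly $V_\SSS\ge V$.

\begin{lemma}\thmtitle{Two estimates for the costs}\label{lem:costs}
Let $\varphi$ be of the form~\eqref{eq:costs}, with primitive $\Phi$, and let $u,w\ge0$. Then
\begin{equation}\label{eq:bregman}
\Phi(u)-\Phi(w)-\varphi(w)(u-w)\ge\frac{(\varphi(u)-\varphi(w))(u-w)}{\bar\gamma+1}.
\end{equation}
If moreover $w\ge1$ and $\varphi(w)\ge2\varphi(0)$, then
\begin{equation}\label{eq:Phi}
\frac{|\Phi(u)-\Phi(w)|}{w}\le|\varphi(u)-\varphi(w)|\,\big(2+|u-w|\big).
\end{equation}
\end{lemma}
\begin{proof}
For $\varphi(u)=u^\gamma$, multiply the left-hand side of~\eqref{eq:bregman} by $\gamma+1$ and subtract $(u^\gamma-w^\gamma)(u-w)$. The result is $w\big(u^\gamma-w^\gamma-\gamma w^{\gamma-1}(u-w)\big)\ge0$. Summing over the terms of $\varphi$ proves~\eqref{eq:bregman}.

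Put $\delta=|\varphi(u)-\varphi(w)|$. Monotonicity gives $|\Phi(u)-\Phi(w)|\le(\varphi(w)+\delta)|u-w|$. Convexity gives $\delta\ge|u-w|(\varphi(w)-\varphi(0))/w\ge|u-w|\varphi(w)/(2w)$. Together these prove~\eqref{eq:Phi}.
\end{proof}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities, and a map is semialgebraic if its graph is. The functions~\eqref{eq:costs} and their primitives are semialgebraic. We use the following standard facts~\cite{BCR,vdD}.
\begin{enumerate}[label=(S\arabic*)]
\item A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic family of non-empty sets has a semialgebraic selection.
\item A semialgebraic set differs from its interior by a null set. If its interior is empty, it lies in the zero set of a nonzero polynomial.
\item A semialgebraic function on an open set is $C^1$ outside a relatively closed semialgebraic null set. As a function of one of its variables it is piecewise continuous and monotone, with a number of pieces that is bounded independently of the other variables.
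\item For large $s$, a semialgebraic function of one variable $s$ is either zero or a convergent series in decreasing rational powers of $s$, which can be differentiated term by term.
\end{enumerate}
They imply that differentiating with respect to a generic parameter does not increase the order of growth.

\begin{lemma}\thmtitle{Growth of derivatives at generic parameters}\label{lem:generic}
Let $\Omega\subseteq\real^n$ be open and semialgebraic, and let $g:(0,\infty)\times\Omega\to\real$ be semialgebraic. For almost every $\omega\in\Omega$, the function $g$ is $C^1$ near $(s,\omega)$ for all large $s$, and one of the following holds at $\omega$:
\begin{enumerate}
\item $g$ is bounded, $s\,\partial_sg\to0$, and $\partial_{\omega_i}g=O(1)$ for all $i$;
\item $|g|\to\infty$, $s\,\partial_sg=(r+o(1))g$ for some $r>0$, and $\partial_{\omega_i}g=O(|g|)$ for all $i$.
\end{enumerate}
\end{lemma}
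\begin{proof}
By Fubini's theorem, for almost every $\omega$ the exceptional set in (S3) meets $(0,\infty)\times\{\omega\}$ in a semialgebraic null set, that is, in finitely many points. This proves the first claim. The claims about $\partial_sg$ follow from (S4), with $r$ the leading exponent.

We show that $\partial_{\omega_i}g$ is bounded at almost every $\omega$ at which $g$ is bounded. These $\omega$ form the union of the semialgebraic sets
\[
\Omega_m:=\{\omega\in\Omega\mid |g(s,\omega)|\le m\text{ for all }s\ge m\},\qquad m=1,2,\dots
\]
By (S2), each $\Omega_m$ is, up to a null set, a countable union of bounded open boxes. Let $U$ be one of them. For $s\ge m$, (S3) bounds the variation of $g(s,\cdot)$ along every segment in $U$ parallel to the $i$-th axis by one constant. Hence $\int_U|\partial_{\omega_i}g(s,\omega)|\,d\omega$ is bounded in $s$. By Fatou's lemma, $\liminf|\partial_{\omega_i}g(s,\omega)|<\infty$ along the integers $s$, for almost every $\omega\in U$. By (S4) this quantity has a limit in $[0,\infty]$, so it is bounded.

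Applying this to $s^{-r}g$ for each of the countably many rational $r>0$ gives the bound in the second case.
\end{proof}

\section{Evolution of WE in heavy traffic: Monotone directions}\label{sec:directions}
In Example~\ref{ex:forever} the flow on the bridge is positive and decreases to zero. This section shows that, for generic parameters, such slow decreases can be avoided: the demand can be increased in a direction in which the relevant bounded quantities do not move, to first order, while the unbounded ones grow. Such a direction yields a lower bound on the costs of other flows.

Throughout the section we fix a set $\SSS\subseteq\PP$, which will be the support of a competing flow. Let $\chi\in\{0,1\}^\PP$ be the indicator vector of $\PP\setminus\SSS$. The loads and demands that $\SSS$ can carry form the polyhedral cone
\[
\ZZ_\SSS:=\{(Bh,Nh)\mid h\in\real^\PP_{\ge0},\ \chi^\top h=0\}.
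\]
We need to allow a toll $t\ge0$ on the paths outside $\SSS$. Given $f\in\FF_d$ with loads $x$ and congestion costs $c$, put $\lambda_k:=\min_{p\in\PP_k}(C_p(f)+t\chi_p)$ and define the vector of \emph{slacks}
\begin{equation}\label{eq:slack}
\sigma:=B^\top c+b+t\chi-N^\top\lambda\ \ge0 .
\end{equation}
We call $f$ a \emph{WE with toll $t$} if $\sigma^\top f=0$, and we call $\xi:=(x,d,c,\lambda,t)$ its \emph{state}.

\begin{definition}\thmtitle{Monotone direction}\label{def:monotone}
Let $f$ be a WE with toll $t$. Given a vector $\eta=(\dot x,v,\dot c,\dot\lambda,\dot t)$ in the space of states, put $\dot\sigma:=B^\top\dot c+\dot t\chi-N^\top\dot\lambda$. We call $\eta$ a \emph{monotone direction} at $f$ if
\begin{enumerate}[label=(M\arabic*)]
\item $\dot c_e=\theta_e\varphi_e'(x_e)\dot x_e$ for all $e\in[q]$;
\item $(\dot x,v)\in\ZZ_\SSS$;
\item $\dot t\ge0$, $\dot\sigma\ge0$, and $\dot\sigma^\top f=0$. \closed
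\end{enumerate}
\end{definition}

\begin{lemma}\thmtitle{Monotone directions bound competing flows}\label{lem:certificate}
Let $f\in\FF_d$ be a WE with toll $t$ and state $(x,d,c,\lambda,t)$, and let $\eta$ be a monotone direction at $f$. Then every $y\in\FF_d$ with support $\SSS$ satisfies $v^\top\Lambda(y)\ge v^\top\lambda$.
\end{lemma}
\begin{proof}
By (M2) there is $h\ge0$, vanishing outside $\SSS$, with $Bh=\dot x$ and $Nh=v$. All paths in $\SSS$ are used by $y$, and none of them is tolled. Using convexity of the $\varphi_e$, the inequality $\dot x\ge0$, and (M1), we get
\[
v^\top\Lambda(y)\ \ge\ h^\top C(y)\ \ge\ h^\top C(f)+\dot c^\top B(y-f)\ \ge\ v^\top\lambda+\dot c^\top B(y-f).
\]
Since $N(y-f)=0$ and $\chi^\top y=0$, (M3) gives
\[
\dot c^\top B(y-f)=(\dot\sigma-\dot t\chi)^\top(y-f)=\dot\sigma^\top y+\dot t\,\chi^\top f\ge0. \qedhere
\]
\end{proof}

\subsection{Existence of monotone directions}
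Fix a polyhedral cone of demands $\DD\subseteq\real^K_{\ge0}$. The two cases of interest are the whole orthant and a ray. A \emph{weight} for $d\in\DD$ is a nonzero vector $v\in\DD$ such that $v_k=0$ whenever $d_k=0$.

In the next result the demand tends to infinity along a curve that may depend on $\theta$. This is essential when there are several OD pairs, because for each $\theta$ there may be special demands that balance a bridge. The idea is to delete from the tangent of the curve the motion of all bounded quantities. This violates (M1) slightly, and the error is repaired with the derivatives of the curve with respect to $\theta$. The extra parameter $M$ is needed in Section~\ref{sec:BP}.

\begin{proposition}\thmtitle{Monotone directions exist generically}\label{prop:directions}
Let $\Omega\subseteq\real^q_{>0}\times\real_{>0}$ be open and semialgebraic. Let $(s,\theta,M)\mapsto(f,t)$ be a semialgebraic map on $(0,\infty)\times\Omega$ such that $f$ is a WE with toll $t$ for the parameters $\theta$, and its demand satisfies $d\in\DD$ and $\norm d\ge s$. The following holds for almost every $(\theta,M)\in\Omega$ at which the distance from $(x,d)$ to $\ZZ_\SSS$ is bounded.

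Let $\II:=\{e\in[q]\mid x_e\to\infty\}$. For all large $s$ there is a monotone direction $\eta$ at $f$ whose component $v$ is a weight for $d$, and
\begin{equation}\label{eq:eta}
\eta=s\,\partial_s\xi+\sum_{e\in\II}\varepsilon_e\,\partial_{\theta_e}\xi+o(1),\qquad\text{where }\varepsilon_e=o(1/x_e).
\end{equation}
\end{proposition}
\begin{proof}
Describe each of the cones $\ZZ_\SSS$ and $\DD$ by finitely many homogeneous linear inequalities $\ell\ge0$. Let $\LL$ be the finite set of linear functions of the state that consists of these $\ell$, of the coordinates $x_e$, $c_e$, $d_k$ and $t$, and of the functions $\sigma_p-b_p$ given by~\eqref{eq:slack}. Fix $(\theta,M)$ such that Lemma~\ref{lem:generic} applies to all coordinates of $\xi$ and to all $\ell(\xi)$ with $\ell\in\LL$, and such that the distance in the statement is bounded.

Every $\ell(\xi)$ with $\ell\in\LL$ is bounded from below. So $\LL$ splits into the set $\LL_0$ of those for which $\ell(\xi)$ is bounded and the set $\LL_\infty$ of those for which $\ell(\xi)\to+\infty$.

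\emph{Step 1: Freezing the bounded quantities.}
Let $\Pi$ be the orthogonal projection onto the common kernel of the functions in $\LL_0$. For every vector $\zeta$, the norm of $\zeta-\Pi\zeta$ is at most a constant times $\sum_{\ell\in\LL_0}|\ell(\zeta)|$. The first case of Lemma~\ref{lem:generic} thus gives
\begin{equation}\label{eq:project}
\zeta^0:=\Pi(s\,\partial_s\xi)=s\,\partial_s\xi+o(1),\qquad
\zeta^j:=\Pi(\partial_{\theta_j}\xi)=\partial_{\theta_j}\xi+O(1)\quad(j\in\II).
\end{equation}
We look for $\eta$ of the form $\zeta^0+\sum_{j\in\II}\varepsilon_j\zeta^j$. For $e\notin\II$ both $x_e$ and $c_e$ belong to $\LL_0$, so $\dot x_e=\dot c_e=0$ and (M1) holds for $e$.

\emph{Step 2: Restoring (M1).}
For $e\in\II$ and $\zeta=(\dot x,v,\dot c,\dot\lambda,\dot t)$ define the residual
\[
\rho_e(\zeta):=\frac{\dot c_e-\theta_e\varphi_e'(x_e)\dot x_e}{\varphi_e(x_e)} .
\]
By~\eqref{eq:costs} we have $1/\varphi_e(x_e)=O(1/x_e)$ and $\varphi_e'(x_e)/\varphi_e(x_e)\le\bar\gamma/x_e$. Hence the linear function $\rho_e$ has norm $O(1/x_e)$. Differentiating $c_e=\theta_e\varphi_e(x_e)$ shows that $\rho_e(\partial_s\xi)=0$, and that $\rho_e(\partial_{\theta_j}\xi)$ is $1$ for $j=e$ and $0$ otherwise. By~\eqref{eq:project}, the equations $\rho_e(\eta)=0$ therefore take the form
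\[
\varepsilon_e+\sum_{j\in\II}O(1/x_e)\,\varepsilon_j=o(1/x_e),\qquad e\in\II .
\]
The matrix of this system tends to the identity. For large $s$ there is thus a unique solution, and it tends to zero. Substituting it back gives $\varepsilon_e=o(1/x_e)$. The resulting $\eta$ satisfies (M1) and~\eqref{eq:eta}.

\emph{Step 3: Signs.}
For $\ell\in\LL_0$ we have $\ell(\eta)=0$ by construction. For $\ell\in\LL_\infty$, equation~\eqref{eq:eta} and the second case of Lemma~\ref{lem:generic} give
\[
\ell(\eta)=(r+o(1))\,\ell(\xi)+\sum_{e\in\II}\varepsilon_e\,O(\ell(\xi))+o(1)
\]
with $r>0$, and this is positive for large $s$. Thus $\ell(\eta)\ge0$ for all $\ell\in\LL$. This yields (M2), $v\in\DD$, $\dot t\ge0$ and $\dot\sigma\ge0$.

Let $s$ be large. If $f_p>0$, then $\sigma_p=0$, so $\sigma_p-b_p$ belongs to $\LL_0$ and $\dot\sigma_p=0$. This completes (M3). In the same way, $d_k=0$ implies $v_k=0$. Finally, some $d_k$ belongs to $\LL_\infty$ because $\norm d\ge s$, so $v\ne0$.
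\end{proof}

\subsection{The effect of the toll}
We also need to know that a toll changes equilibrium costs by at most a fixed multiple of itself, however large the demand is. The proof uses a decomposition into vectors with conforming signs, a classical device~\cite{Rockafellar}.

\begin{lemma}\thmtitle{Costs are Lipschitz in the toll}\label{lem:toll}
There is a constant $\kappa$, depending only on $B$, $N$ and $\SSS$, with the following property. Let $f$ be a WE and $\widehat f$ a WE with toll $t$, for the same demand and the same parameters. Then $\norm{\widehat c-c}\le\kappa t$ and $\norm{\widehat\lambda-\lambda}\le\kappa t$.
\end{lemma}
\begin{proof}
Write $\Delta c=\widehat c-c$, and similarly for the other quantities. The numbers $\Delta c_e$ and $\Delta x_e$ have the same sign, and $\Delta\sigma_p\,\Delta f_p=-\widehat\sigma_pf_p-\sigma_p\widehat f_p\le0$.

Consider all $(c',\lambda',\sigma',t')$ with $\sigma'=B^\top c'+t'\chi-N^\top\lambda'$ in which each coordinate is zero or has the sign of the same coordinate of $(\Delta c,\Delta\lambda,\Delta\sigma,t)$. They form a polyhedral cone that contains the latter vector. Only finitely many cones arise in this way, and we fix a finite set of generators for each.

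A generator with $t'=0$ satisfies $c'^\top\Delta x=\sigma'^\top\Delta f\le0$, because $N\Delta f=0$. Each term $c'_e\Delta x_e$ is positive unless $c'_e=0$, so $c'=0$. The finitely many other generators have $t'>0$. Hence $\norm{c'}\le\kappa't'$ holds for all generators, with one constant $\kappa'$, and so $\norm{\Delta c}\le\kappa't$. The bound on $\Delta\lambda$ follows from $|\Delta\lambda_k|\le t+\sum_e|\Delta c_e|$.
\end{proof}

\section{Braess's paradox in heavy traffic}\label{sec:BP}
We first treat generic parameters and then turn to the exceptional ones.

\subsection{Generic parameters}
The following is our main result.

\begin{theorem}\thmtitle{No flow improves on the WE at high demand}\label{thm:main}
Fix the network, the sets $\PP_k$, the constants $\beta_e$, functions $\varphi_e$ of the form~\eqref{eq:costs}, and a polyhedral cone $\DD\subseteq\real^K_{\ge0}$. There is a nonzero polynomial $\pi$ such that for every $\theta\in\real^q_{>0}$ with $\pi(\theta)\ne0$ there is $R>0$ with the following property. For every $d\in\DD$ with $\norm d\ge R$ and every $y\in\FF_d$, some weight $v$ for $d$ satisfies
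\begin{equation}\label{eq:main}
v^\top\Lambda(y)\ge v^\top\lambda(d).
\end{equation}
\end{theorem}

Before giving the proof we state the consequences.

\begin{corollary}\thmtitle{BP disappears generically}\label{cor:main}
Consider a game as in Section~\ref{sec:model}.
\begin{enumerate}
\item For generic $\theta$, the set of demand vectors at which the game is subject to BP is bounded.
\item Fix a nonzero $\bar d\in\real^K_{\ge0}$. For generic $\theta$ there is $s_0$ such that, at every demand $s\bar d$ with $s\ge s_0$, no intervention lowers the total cost at equilibrium.
\item If $K=1$, then for generic $\theta$ we have $\lambda(D)=\min_{y\in\FF_D}\Lambda(y)$ for all large $D$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\DD=\real^K_{\ge0}$, inequality~\eqref{eq:main} implies $\Lambda_k(y)\ge\lambda_k(d)$ for some $k$ with $d_k>0$. This proves the first and third claims. If $\DD$ is the ray through $\bar d$, every weight is a positive multiple of $d$. Then~\eqref{eq:main} reads $d^\top\Lambda(y)\ge d^\top\lambda(d)$, and the second claim follows from~\eqref{eq:intervention}.
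\end{proof}

The proof of the theorem has two cases. If the support $\SSS$ of $y$ can carry the equilibrium loads up to a bounded error, Section~\ref{sec:directions} applies directly to the WE. Otherwise we use a toll to push all but $M$ units of flow onto $\SSS$. Section~\ref{sec:directions} then compares $y$ with the tolled equilibrium, and a comparison of potentials shows that the tolled equilibrium is worse than the WE. Allowing a generic amount $M$ of flow outside $\SSS$ is what keeps the toll small enough for this comparison.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $d\in\DD$ \emph{bad} for $(\theta,\SSS)$ if some $y\in\FF_d$ with support $\SSS$ violates~\eqref{eq:main} for every weight $v$. By (S1), the set of $\theta$ for which the bad demands are unbounded is semialgebraic. There are finitely many sets $\SSS$, so by (S2) it suffices to show that this set has empty interior for each of them. Suppose that, for some $\SSS$, it contains an open box $\Theta$.

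\emph{Step 1: Two families of equilibria.}
By (S1) there is a semialgebraic map $d(s,\theta)$ on $(0,\infty)\times\Theta$ such that $d(s,\theta)$ is bad for $(\theta,\SSS)$ and $\norm{d(s,\theta)}\ge s$. Select semialgebraically a WE $f(s,\theta)$ at this demand, with state $(x,d,c,\lambda,0)$. For $M>0$ consider the problem
\[
\text{minimize }\Psi(\widehat f)\quad\text{subject to}\quad\widehat f\in\FF_{d(s,\theta)},\quad\chi^\top\widehat f\le M .
\]
It is feasible, since a bad demand has a flow with support $\SSS$. The constraints are linear, so a minimizer $\widehat f$ has a multiplier $t\ge0$ such that $\widehat f$ is a WE with toll $t$ and $t(M-\chi^\top\widehat f)=0$. Select $(\widehat f,t)$ semialgebraically as a function of $(s,\theta,M)$. Let its state be $(\widehat x,d,\widehat c,\widehat\lambda,t)$ and put
\[
W:=\Psi(\widehat f)-\Psi(f).
\]
Fix $(\theta,M)\in\Theta\times\real_{>0}$ outside the null sets of Proposition~\ref{prop:directions} for both families, and outside those of Lemma~\ref{lem:generic} for $W$ and for all coordinates of $f$ and $\widehat f$. By (S4), the distance from $(x,d)$ to $\ZZ_\SSS$ is either bounded or tends to infinity.

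If it is bounded, Proposition~\ref{prop:directions} and Lemma~\ref{lem:certificate} apply to $f$. For large $s$ they give a weight that satisfies~\eqref{eq:main} for every $y\in\FF_d$ with support $\SSS$. This contradicts the badness of $d$.

So assume that the distance tends to infinity. The distance from $(\widehat x,d)$ to $\ZZ_\SSS$ is bounded, because $\chi^\top\widehat f\le M$. Hence Proposition~\ref{prop:directions} and Lemma~\ref{lem:certificate} apply to $\widehat f$. Let $\II=\{e\mid\widehat x_e\to\infty\}$. For large $s$ we obtain a weight
\begin{equation}\label{eq:v}
v=s\,\partial_sd+\sum_{e\in\II}\varepsilon_e\,\partial_{\theta_e}d+o(1),\qquad\varepsilon_e=o(1/\widehat x_e),
\end{equation}
such that $v^\top\Lambda(y)\ge v^\top\widehat\lambda$ for every $y\in\FF_d$ with support $\SSS$. Write $\Delta\lambda=\widehat\lambda-\lambda$, and similarly $\Delta x$, $\Delta c$ and $\Delta\Phi_e=\Phi_e(\widehat x_e)-\Phi_e(x_e)$. We reach the same contradiction once we show that $v^\top\Delta\lambda>0$ for large $s$.

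\emph{Step 2: The derivatives of $W$.}
Let $s$ be large and let $\partial$ be the derivative with respect to $s$, $M$ or some $\theta_e$. By~\eqref{eq:slack},
\[
\partial\Psi(\widehat f)=(\widehat\sigma+N^\top\widehat\lambda-t\chi)^\top\partial\widehat f+\sum_e\Phi_e(\widehat x_e)\,\partial\theta_e .
\]
If $\widehat\sigma_p>0$, the non-negative function $\widehat f_p$ vanishes at the point considered, so $\partial\widehat f_p=0$. Likewise, if $t>0$, then $\partial(M-\chi^\top\widehat f)=0$. The first term on the right therefore equals $\widehat\lambda^\top\partial d-t\,\partial M$. The same computation applies to $f$, with zero toll. Since $d$ does not depend on $M$, we obtain
\begin{equation}\label{eq:envelope}
\partial_sW=\Delta\lambda^\top\partial_sd,\qquad
\partial_{\theta_e}W=\Delta\lambda^\top\partial_{\theta_e}d+\Delta\Phi_e,\qquad
\partial_MW=-t .
\end{equation}

\emph{Step 3: $W$ dominates the errors.}
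Since $f$ is a WE, $C(f)^\top(\widehat f-f)\ge0$. Together with~\eqref{eq:bregman} this gives
\begin{equation}\label{eq:Wlower}
W\ge\frac1{\bar\gamma+1}\sum_{e\in[q]}\Delta c_e\,\Delta x_e ,
\end{equation}
where all terms are non-negative. Comparing the two distances to $\ZZ_\SSS$ shows that $\norm{\Delta x}\to\infty$. By convexity, $|\Delta c_e|\ge\theta_e\big(\varphi_e(|\Delta x_e|)-\varphi_e(0)\big)$. Thus $W\to\infty$, and the second case of Lemma~\ref{lem:generic} gives, for some $r>0$,
\[
s\,\partial_sW=(r+o(1))W,\qquad\partial_{\theta_e}W=O(W),\qquad t=-\partial_MW=O(W).
\]
Lemma~\ref{lem:toll} now shows that $\norm{\Delta c}=O(W)$ and $\norm{\Delta\lambda}=O(W)$. For $e\in\II$, inequality~\eqref{eq:Phi} with $w=\widehat x_e$, together with~\eqref{eq:Wlower}, gives
\[
\frac{|\Delta\Phi_e|}{\widehat x_e}\le\frac{2|\Delta c_e|+\Delta c_e\,\Delta x_e}{\theta_e}=O(W).
\]
Hence $\varepsilon_e\Delta\Phi_e=o(W)$.

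\emph{Step 4: Conclusion.}
By~\eqref{eq:v}, \eqref{eq:envelope} and Step 3,
\[
v^\top\Delta\lambda=s\,\partial_sW+\sum_{e\in\II}\varepsilon_e\big(\partial_{\theta_e}W-\Delta\Phi_e\big)+o(W)=(r+o(1))W .
\]
This is positive for large $s$, which completes the proof.
\end{proof}

\subsection{Affine costs}
For affine costs no parameters have to be excluded. The next result extends~\cite[Proposition~5.17]{VC} to several OD pairs and to arbitrary competing flows.

\begin{proposition}\thmtitle{No exceptions for affine costs}\label{prop:affine}
If $\bar\gamma=1$, then the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold for every $\theta\in\real^q_{>0}$.
\end{proposition}
\begin{proof}
Suppose that $d^1,d^2,\dots$ are bad for $(\theta,\SSS)$ and that $\norm{d^n}\to\infty$. Pass to a subsequence along which $d^n/\norm{d^n}$ tends to a vector $v$ and the sets of paths with zero slack are constant. Call these sets $\JJ$ in the original game and $\JJ'$ in the game on $\SSS$.

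Let $\QQ$ be the set of $d\in\DD$ for which the original game has a WE that vanishes outside $\JJ$ and has zero slack on $\JJ$, and the game on $\SSS$ has such a WE for $\JJ'$. These conditions are linear in the demand, the flows and the equilibrium costs. So $\QQ$ is a polyhedron. The loads and equilibrium costs of both games have convex graphs over $\QQ$, and are therefore affine on $\QQ$. Since $\QQ$ contains all $d^n$, it contains $d+\tau v$ for all $d\in\QQ$ and $\tau\ge0$. All $d^n$ have the same support, so $v$ is a weight for each of them.

In the game on $\SSS$, follow the state along the half-line $d^n+\tau v$. The loads and demands stay in $\ZZ_\SSS$, the slacks stay non-negative, and those on $\JJ'$ stay zero. The derivative of the state is thus a monotone direction for that game, with zero toll. Lemma~\ref{lem:certificate} gives $v^\top\Lambda(y)\ge v^\top\lambda^\SSS(d^n)$ for all $y\in\FF_{d^n}$ with support $\SSS$.

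It remains to show that the affine function $g(d):=v^\top(\lambda^\SSS(d)-\lambda(d))$ on $\QQ$ is non-negative at some $d^n$. Let $\alpha$ be its slope in the direction $v$, and put $W=V_\SSS-V$. By Proposition~\ref{prop:beckmann},
\[
0\le W(d+\tau v)=W(d)+\tau g(d)+\alpha\tau^2/2\qquad\text{for all }d\in\QQ,\ \tau\ge0 .
\]
So $\alpha\ge0$. If $\alpha=0$, then $g\ge0$ on $\QQ$. If $\alpha>0$, then $g(d^n)/\norm{d^n}\to\alpha>0$. In both cases some $d^n$ is not bad, a contradiction.
\end{proof}

\subsection{Removing paths at exceptional parameters}
We now allow every $\theta$ and consider the classical paradox along a ray. Fix $\bar d\in\real^K_{>0}$. For a set $\SSS$ that meets every $\PP_k$, let $T_\SSS(s):=s\,\bar d^{\,\top}\lambda^\SSS(s\bar d)$ be the total cost at equilibrium, and let $T:=T_\PP$. The function $W_\SSS(s):=V_\SSS(s\bar d)-V(s\bar d)$ is non-negative and semialgebraic, and Proposition~\ref{prop:beckmann} gives
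\begin{equation}\label{eq:total}
T_\SSS(s)-T(s)=s\,W_\SSS'(s).
\end{equation}

\begin{proposition}\thmtitle{The saving from removing paths vanishes}\label{prop:vanish}
For every $\theta\in\real^q_{>0}$ we have $T(s)-\min_\SSS T_\SSS(s)\to0$ as $s\to\infty$.
\end{proposition}
\begin{proof}
The difference is non-negative, since $\SSS=\PP$ is allowed. By (S4), for each $\SSS$ either $W_\SSS$ is bounded and $sW_\SSS'\to0$, or $W_\SSS\to\infty$ and $sW_\SSS'\to\infty$. Now apply~\eqref{eq:total}.
\end{proof}

This concerns the saving summed over all travelers, without any normalization. For BPR costs we can say exactly when it is positive. Suppose that all edges are congestible, with costs $\beta_e+\theta_eu^\gamma$. Let $x^\infty$ be the equilibrium loads at demand $\bar d$ when all $\beta_e$ are replaced by zero. We say that $\SSS$ \emph{carries} $x^\infty$ if $(x^\infty,\bar d)\in\ZZ_\SSS$.

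\begin{proposition}\thmtitle{Persistent paradoxes for BPR costs}\label{prop:BPR}
Let every edge cost $\beta_e+\theta_eu^\gamma$, with $\theta_e>0$ and a common rational $\gamma>1$. For each $\SSS$ that meets every $\PP_k$, exactly one of the following holds for all large $s$.
\begin{enumerate}
\item $\SSS$ does not carry $x^\infty$, and $T_\SSS(s)>T(s)$.
\item $\SSS$ carries $x^\infty$, some WE of the original game at $s\bar d$ vanishes outside $\SSS$, and $T_\SSS(s)=T(s)$.
\item $\SSS$ carries $x^\infty$, no WE of the original game at $s\bar d$ vanishes outside $\SSS$, and $0<T(s)-T_\SSS(s)=O(s^{1-\gamma})$.
\end{enumerate}
Moreover, for all large $s$, closing the edges with $x^\infty_e=0$ minimizes the total cost over all closures of edges.
\end{proposition}
\begin{proof}
If $\SSS$ does not carry $x^\infty$, restricting to $\SSS$ strictly increases the minimum of $\sum_e\theta_ex_e^{\gamma+1}$ over $\FF_{\bar d}$. By homogeneity, $W_\SSS(s)\ge\alpha s^{\gamma+1}-O(s)$ with $\alpha>0$. So $W_\SSS\to\infty$, and the first case holds by (S4) and~\eqref{eq:total}.

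Otherwise there is $f^\infty\in\FF_{s\bar d}$ that vanishes outside $\SSS$ and has loads $w=sx^\infty$. It is a WE when all $\beta_e$ are zero. Hence any $f\in\FF_{s\bar d}$, with loads $x$, satisfies $\sum_e\theta_ew_e^\gamma(x_e-w_e)\ge0$, and so
\[
\Psi(f)-\Psi(f^\infty)\ge\sum_e\Big(\theta_e\int_{w_e}^{x_e}(u^\gamma-w_e^\gamma)\,du+\beta_e(x_e-w_e)\Big).
\]
The terms with $w_e=0$ are non-negative. For the others, the inequality $|u^\gamma-w_e^\gamma|\ge w_e^{\gamma-1}|u-w_e|$ shows that the integral is at least $w_e^{\gamma-1}(x_e-w_e)^2/2$. Such a term is therefore at least $-\beta_e^2/(2\theta_ew_e^{\gamma-1})$. It follows that $0\le W_\SSS(s)=O(s^{1-\gamma})$.

By (S4), either $W_\SSS$ is eventually zero, or its leading term is $\alpha s^{-r}$ with $\alpha>0$ and $r\ge\gamma-1$. We have $W_\SSS(s)=0$ exactly when some WE vanishes outside $\SSS$. By~\eqref{eq:total}, the two possibilities give the second and the third case.

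Finally, let $\SSS^\infty$ consist of the paths all of whose edges have $x_e^\infty>0$. It carries $x^\infty$, so $T_{\SSS^\infty}\le T$ for large $s$. Let $\SSS$ be the set of paths left by any closure of edges. If $\SSS$ does not carry $x^\infty$, then $T_\SSS>T$ for large $s$. If it does, then $\SSS\supseteq\SSS^\infty$, and the game on $\SSS$ has the same $x^\infty$. Applying the three cases to that game gives $T_{\SSS^\infty}\le T_\SSS$ for large $s$.
\end{proof}

In the terminology of~\cite{VC}, removing a set of paths helps at all large demands if and only if the set is necessary at all large demands but unnecessary when the constants $\beta_e$ are dropped.

The rate in the third case is attained. Give the bridge in Example~\ref{ex:forever} the cost $u^\gamma$, and let $\SSS$ consist of the outer paths, which carry $x^\infty$. Moving an amount $\delta\le1$ to the bridge, equally from both outer paths, lowers the potential by $\delta-O(s^{\gamma-1}\delta^2)-O(\delta^{\gamma+1})$. Taking for $\delta$ a small multiple of $s^{1-\gamma}$ shows that $W_\SSS$, and hence $T-T_\SSS$, has order exactly $s^{1-\gamma}$.

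\subsection{Limits of the results}
Two features of Corollary~\ref{cor:main} are easily seen to be necessary. The statement about the total cost cannot hold for all demand vectors outside a bounded set, since one pair may keep a fixed paradoxical demand while another grows on a disjoint network. Also, weak Pareto optimality cannot be replaced by the version in which only some travelers need to gain. On two parallel edges with costs $\theta u$ and $1$, at any large demand, moving some flow to the constant edge helps those who stay and hurts nobody. We end with three further limits.

\begin{example}\thmtitle{Exceptional parameters, other costs, and the size of the threshold}\label{ex:limits}
All three games are built on the Wheatstone network with a free bridge.
\begin{enumerate}[wide=0pt,label=(\alph*)]
\item \emph{Proposition~\ref{prop:vanish} does not extend to all interventions.}
Let $e_1,e_4$ cost $u^4$, let $e_2,e_3$ cost $u^4+u^2$, and let the demand be $2s$. Send $s-z/s$ over each outer path and $2z/s$ over the bridge. For bounded $z\ge0$, an outer path costs
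\[
2s^4+s^2+12z^2-2z+o(1),
\]
and the cost of the bridge path exceeds this by $(8z-1)s^2+O(1)$. So $z\to1/8$ at the WE. A suitable delay on the bridge makes $z=1/12$ an equilibrium, and this saves every traveler $1/48+o(1)$. The total saving tends to infinity.

\item \emph{Convex costs of polynomial growth are not enough.}
For a large constant $L$, let $e_1,e_4$ cost $\theta_e\varphi$ and let $e_2,e_3$ cost $\theta_e\psi$, where
\[
\varphi(u)=\sup_{j\in\mathbb Z}\big(2L^ju-L^{2j}\big),\qquad\psi(u)=\sup_{j\in\mathbb Z}\big(L^ju-L^{2j-1/2}\big).
\]
Both functions are convex, strictly increasing and at most a constant times $u^2$. As $L\to\infty$ they converge uniformly on $[0,1]$ to $\max(2u-1,0)$ and $u$. With these limits, all $\theta_e=1$ and unit demand, the equilibrium cost is $2/3$ with the bridge and $1/2$ without it. Equilibrium costs are continuous under uniform convergence of the edge costs, by the compactness argument of Proposition~\ref{prop:beckmann}. So for large $L$ and all $\theta$ near $(1,1,1,1)$, the ratio of the two costs at unit demand exceeds $5/4$. Since $\varphi(Lu)=L^2\varphi(u)$ and $\psi(Lu)=L^2\psi(u)$, the same ratio occurs at every demand $L^j$. Self-similar costs were used in this way for the price of anarchy in~\cite{CCS,CCMS}.

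\item \emph{The threshold can be doubly exponential on a whole box of parameters.}
Let all parameters lie in $[1/2,2]$. In the network $G_0$, let $e_1,e_4$ cost $\theta_1u$ and $\theta_4u$, and let $e_2,e_3$ cost $16$. At the demand $D_0=16/\max(\theta_1,\theta_4)\ge8$ all flow uses the bridge, at cost $16+\min(\theta_1,\theta_4)D_0$. Closing the bridge lowers this to $16+D_0\theta_1\theta_4/(\theta_1+\theta_4)$.

Form $G_{j+1}$ by putting an edge of cost $\theta u^2$ in series with $G_j$, and then an edge of cost $\theta'u$ in parallel with the result. Let $\mu_j$ be the equilibrium cost of $G_j$ at demand $D_j$. At the demand
\[
D_{j+1}:=D_j+(\mu_j+\theta D_j^2)/\theta'\ \ge\ D_j^2/4 ,
\]
the WE of $G_{j+1}$ sends exactly $D_j$ through $G_j$. By induction, closing the bridge makes that branch cheaper at this flow. It therefore draws flow from the parallel edge, and the equilibrium cost falls. So $G_n$ has $2n+5$ edges and is subject to BP at a demand $D_n\ge4\cdot2^{2^n}$. \closed
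\end{enumerate}
\end{example}

\section{Conclusion}
For polynomial costs with non-negative coefficients and generic scale parameters, Braess's paradox occurs only on a bounded set of demand vectors, in every network and for any number of OD pairs. Outside that set, no assignment of traffic is strictly better than the WE for everybody. For affine costs this holds without exception. For higher degrees the paradox can persist at special parameters, but the total cost that closures can save along a ray still tends to zero.

Two questions remain open. The first is quantitative. Our proof gives no bound on the threshold, and by Example~\ref{ex:limits}(c) a useful bound must depend on more than the size of the network and the range of its coefficients. The second is whether the exceptional parameters can be described explicitly when the degrees differ, as Proposition~\ref{prop:BPR} does for closures with a common exponent.

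\end{document}
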